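# The Communication Cost of Task-Specific Parameters in Distributed Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many bits $N\ge2$ agents must exchange to find a stationary policy in multi-task reinforcement learning with hard parameter sharing. Each agent knows only its own finite Markov decision process, whose size is unrestricted, and the discount factor is fixed. There are $q$ shared parameters, each governing a binary decision in one or more states. The rest of each policy is tabular and task-specific. The shared part must have first-order gap at most $\varepsilon$, and the task-specific parts must be $\varepsilon^2$-optimal on average. For small $\varepsilon$ and $q\gtrsim\varepsilon^{-2}\ln q$, we prove that the worst-case communication complexity over all randomized interactive broadcast protocols is $q\,\varepsilon^{-2}\min\{N,\varepsilon^{-2}\}$, up to logarithmic factors. For $N\le\varepsilon^{-2}$ it is therefore essentially optimal for every agent to transmit a full gradient in each of $\varepsilon^{-2}$ steps. Without task-specific parameters, $\tilde O(q\sqrt N\varepsilon^{-2})$ bits suffice in this range, so these parameters cancel the gain of variance reduction. The hard tasks have exponentially many task-specific actions.**

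## I. Introduction

In multi-task reinforcement learning (MTRL) with *hard parameter sharing*, some policy parameters are common to all tasks and the others are fitted to each task separately. Stanković, Beko, Stanković and Johansson [1] gave a distributed Actor-Critic algorithm for this architecture, built on the exact off-policy gradient of Maei [2]. Their agents keep all states, actions and rewards private, and each agent transmits its whole shared parameter vector at every step. The analysis in [1] concerns convergence to stationary points. It does not ask whether so much traffic is needed.

There is good reason to expect a saving. For an average of $N$ smooth nonconvex functions, variance reduction lowers the number of transmitted gradients from order $N\varepsilon^{-2}$ to order $N+\sqrt N\varepsilon^{-2}$ [3], [4]. Task-specific parameters are never transmitted, so they appear to cost nothing. We show that optimizing them accurately can remove the entire saving, whatever protocol is used.

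### A. Main Contributions

Let $\varepsilon$ be the first-order tolerance for the $q$ shared parameters. Let $\eta$ be the permitted average suboptimality of the task-specific parameters. Put
$$R=1/\max\{\varepsilon^2,\eta\},\qquad \nu=\min\{N,\varepsilon^{-2}\}.$$
We work in the model of Section II, with a fixed discount factor and tasks of unrestricted finite size.

Our main result (Theorem 2) is that, for $N\ge2$, large $R$ and $q\gtrsim R\ln q$, every protocol needs
$$\Omega\big(qR\min\{N,R\}\big)\ \text{bits}$$
in the worst case. No form of update rule, compressor or message is assumed.

For $q\ge R$, Theorem 1 gives a protocol using $\tilde O(q\nu R+q\sqrt\nu\,\varepsilon^{-2})$ bits. The first term disappears when there are no task-specific states. Under the conditions of Theorem 2, the bounds match up to logarithms in two cases (Corollary 1):

- for every $N$, when $\eta\le\varepsilon^2$;
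- for $N\le R$, when $\varepsilon^2\le\eta\le\sqrt N\varepsilon^2$.

In the second case the complexity is $\tilde\Theta(qN/\eta)$. It is then set by the accuracy of the parameters that are *not* communicated.

### B. Related Work

Lower bounds for unrestricted optimization protocols begin with Tsitsiklis and Luo [5]. Alistarh and Korhonen [6] proved a point-to-point bound of order $Nq$ times a logarithm for quadratic objectives. This is essentially the cost of one exchange of vectors. They also treated global nonconvex optimization through set disjointness, and our Corollary 2 uses the same reduction.

The bounds of [7], [8] include the number of iterations, but concern zero-respecting algorithms with prescribed compressors. Round complexity for a convex personalized objective is treated in [9], again for a restricted class of methods. In reinforcement learning, [10] bounds the communication of Q-learning algorithms with intermittent averaging. Partial personalization is analyzed algorithmically in [11].

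For large $N\le\varepsilon^{-2}$ and $\eta\le\varepsilon^2$, our lower bound exceeds the *upper* bounds for smooth problems in [3], [4] by a factor $\sqrt N$, up to logarithms. It therefore cannot be obtained from a lower bound for smooth local objectives.

Several ingredients have precedents. Our algorithm combines Frank–Wolfe steps with the recursive estimator of [3], as in [12]. Chains of stages are standard in oracle lower bounds [13]. A block of variables that carries one party's data to another appears in communication bounds for fixed points and potential games [14], [15]. Information bounds for distributed Gaussian observations appear in [16], and the use of reverse hypercontractivity in converses follows [17].

### C. Illustrative Example

As in [1], let vehicles follow common turning rules $x$ at intersections, while each selects its own route. Suppose that a vehicle has two routes, with values $\langle g,x\rangle$ and $-\langle g,x\rangle$. For a fixed route its gradient is constant and needs to be reported only once. If the vehicle keeps its route optimal, an arbitrarily small change of $x$ can replace $-g$ by $g$.

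With many routes, a small change of the common rules can give every vehicle an unrelated new gradient. We construct tasks in which this happens of order $R$ times, and in which the agents cannot bypass these changes by any other use of their data.

### D. Paper Organization

Section II defines the problem, and Section III gives the algorithm. Section IV constructs the hard tasks. Section V bounds the information that a protocol can obtain about them. Section VI proves the main result, and Section VII concludes.

## II. Problem Formulation

### A. General Setting

We make three assumptions.

(A1) Agent $i$ has a *task*: a finite Markov decision process (MDP) with expected rewards in $[-1,1]$ and initial distribution $\mu^i$. The discount factor $\gamma\in(0,1)$ is common, and $H=1/(1-\gamma)$.

(A2) Each state is *shared* or *task-specific*. A shared state has actions $a=\pm1$ and an index $j\in\{1,\dots,q\}$, where $q\ge2$. It plays $a$ with probability $(1+ax_j)/2$, where $x\in\mathcal X=[-1,1]^q$ is common to all agents. Several states may have the same index. On its task-specific states, agent $i$ uses an arbitrary stationary randomized policy $\pi^i$.

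(A3) Each agent knows its own task exactly and does not know the others. Local computation is unlimited, and a common random string is available. The agents broadcast bits. The next speaker and the time of termination are determined by the previous bits and the random string. The *cost* of a protocol is the largest total number of bits broadcast.

Protocols on a communication graph, including randomized consensus schemes, can be simulated by broadcasting their messages. Lower bounds under (A3) therefore apply to them.

### B. Performance Criteria

Let $J^i(x,\pi^i)$ be the expected discounted return from $\mu^i$. The *slack* of $\pi^i$ is
$$\Delta^i(x,\pi^i)=\max_\pi J^i(x,\pi)-J^i(x,\pi^i).$$
Let $0<\varepsilon\le1/2$ and $0\le\eta\le1$. We call $x$ *$(\varepsilon,\eta)$-stationary* if some policies $\pi^1,\dots,\pi^N$ satisfy
$$\frac1N\sum_i\Delta^i(x,\pi^i)\le\eta,\qquad \max_{x'\in\mathcal X}\Big\langle\frac1N\sum_i\nabla_xJ^i(x,\pi^i),\,x'-x\Big\rangle\le\varepsilon.\tag{1}$$

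Let $\mathsf C(N,q,\varepsilon,\eta)$ be the least cost of a protocol after which agent 1 outputs such an $x$ with probability at least $3/4$, for every tuple of tasks. Let $\mathsf C_0(N,q,\varepsilon)$ be the same quantity for tasks in which all states are shared.

*Remark 1:* Assumption (A2) describes the closure of a Gibbs class with indicator features. We measure stationarity in $x$ because gradients with respect to logits can be made small merely by saturating the policy. A first-order gap $\varepsilon$ permits an improvement of order $\varepsilon^2$, so $\eta=\varepsilon^2$ treats the two blocks on the same scale.

The local criterion of [1] is the mean of a weighted least-squares value approximation with a constant feature. Such a fit preserves the mean. That criterion is therefore $J^i$, with $\mu^i$ the stationary distribution of the behavior policy. Our hard tasks have this form.

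Below, $\|\cdot\|$ is the Euclidean or operator norm, and information is measured in nats. The letters $c,K$ denote positive constants that may change between occurrences. They depend only on $\gamma$, and they are absolute in Sections IV-B, IV-C and V.

## III. Algorithm

### A. Local Policy Gradients

Fix $\pi^i$ and write the value vector as $V=(I-\gamma P)^{-1}r$. Both $P$ and $r$ are affine in $x$. Their derivatives in direction $h$ have $\infty$-norm at most $\|h\|_\infty$. Differentiating the Bellman equation gives
$$\|\partial_hV\|_\infty\le H^2\|h\|_\infty,\qquad \|\partial_h\partial_{h'}V\|_\infty\le2H^3\|h\|_\infty\|h'\|_\infty.$$
Consequently, with $\pi^i$ fixed,
$$|J^i|\le H,\qquad\|\nabla J^i\|_1\le H^2,\qquad\|\nabla J^i(x)-\nabla J^i(x')\|_1\le2H^3\|x-x'\|_\infty.\tag{2}$$

### B. Distributed Actor

Put $\ell=\ln(q/\varepsilon)$, $E=\lceil\sqrt\nu\rceil$ and $\beta=\varepsilon/(16H^3)$.

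Suppose that each agent holds a vector $b^i$ with $\|b^i\|_1\le D$. To take one *sample*, draw an agent $i$ using the common random string. It announces $(j,\operatorname{sign}b^i_j)$ with probability $|b^i_j|/D$, and a null symbol with the remaining probability. The corresponding signed coordinate vector, multiplied by $D$, is unbiased for $N^{-1}\sum_ib^i$. Its error has norm at most $2D$, and it costs $O(\ln q)$ bits.

The algorithm maintains a public estimate $\hat g$ of the average gradient. It uses three operations.

- *Refresh.* If $N\le\varepsilon^{-2}$, all agents broadcast their gradients, rounded to multiples of $\varepsilon/(16q)$, and $\hat g$ is their average. Otherwise $\hat g$ averages $\lceil Kq\ell\varepsilon^{-2}\rceil$ samples of the gradients, with $D=H^2$.
- *Correct.* Add to $\hat g$ the average of $\lceil KqE\ell\rceil$ samples of the gradient changes caused by the last step. By (2), we may take $D=\varepsilon/4$.
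- *Test.* Draw $\lceil K\ell/\eta\rceil$ agents independently. Each broadcasts a Bernoulli variable with mean $\Delta^i/(2H)$. Accept if the empirical mean is at most $3\eta/(8H)$.

**Algorithm 1**

> Set $x=0$.
> **repeat** (one *phase*)
> &emsp;Each agent chooses $\pi^i$ optimal for the current $x$.
> &emsp;Refresh.
> &emsp;**while** $\langle\hat g,\operatorname{sign}\hat g-x\rangle>3\varepsilon/4$ **do**
> &emsp;&emsp;Set $x\leftarrow x+\beta(\operatorname{sign}\hat g-x)$.
> &emsp;&emsp;Refresh after every $E$-th step of the phase; otherwise Correct.
> **until** the phase made no step, or $\eta>\varepsilon^2$ and Test accepts.

*Theorem 1:* Let (A1)–(A3) hold. If $q\ge R$, then
$$\mathsf C(N,q,\varepsilon,\eta)\le Kq\ell^2\big(\nu R+\sqrt\nu\,\varepsilon^{-2}\big).$$
For every $q\ge2$, we have $\mathsf C_0(N,q,\varepsilon)\le Kq\ell^2\sqrt\nu\,\varepsilon^{-2}$.

*Proof:* A Euclidean martingale with increments bounded by $b_t$ ever exceeds $u$ in norm with probability at most $2\exp(-u^2/(2\sum_tb_t^2))$ [18]. Apply this with $u=\varepsilon/(16\sqrt q)$ to a sampled Refresh, and to the corrections between two Refresh operations. Each produces an $\ell_1$ error of at most $\varepsilon/16$, except with probability $e^{-K'\ell}$. Here $K'$ grows with the constant in the sample sizes. Rounding satisfies the same error bound deterministically.

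By Chernoff's bound, with the same failure probability, Test accepts when the average slack is at most $\eta/2$ and rejects when it exceeds $\eta$.

Assume that none of these failures occurs. Then $\hat g$ always has $\ell_1$ error at most $\varepsilon/8$, so the second inequality in (1) holds whenever the inner loop ends. The stopping rule ensures the first inequality. By (2), each step increases the average return by at least
$$\beta\varepsilon/2-4H^3\beta^2=\varepsilon^2/(64H^3).$$
There are thus $O(\varepsilon^{-2})$ steps in total.

Every nonfinal phase contains a step. If $\eta>\varepsilon^2$, it is also followed by a gain of at least $\eta/2$. Hence there are $O(R)$ phases, and $O(R+\varepsilon^{-2}/\sqrt\nu)$ Refresh operations.

Refresh, Correct and Test cost $O(q\nu\ell^2)$, $O(q\sqrt\nu\ell^2)$ and $O(R\ell)$ bits, respectively. Summing gives the first bound. We terminate the protocol if this budget is exceeded, and a union bound makes the total failure probability at most $1/4$.

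Without task-specific states, one phase suffices and no Test is needed. Since $\nu\le\sqrt\nu\,\varepsilon^{-2}$, the second bound follows. ■

*Remark 2:* Let $N\le\varepsilon^{-2}$ and $\eta\le\varepsilon^2$, and Refresh at every step. The algorithm is then deterministic. On any known strongly connected digraph, the rounded gradients can be summed along an in-tree, and the signs and stopping decisions returned along an out-tree. This uses $O(Nq\ell\varepsilon^{-2})$ bits over all links. Each agent sends one $q$-vector per step, which is the traffic pattern of [1].

## IV. Lower Bound: Construction of the Tasks

### A. Objectives Generated by Task-Specific Parameters

By Kashin's theorem [19], $\mathbb R^q$ has a subspace of dimension $\lfloor q/2\rfloor$ on which $\|u\|_1\ge c_{\rm K}\sqrt q\|u\|$, with $c_{\rm K}\in(0,1]$ absolute. For $d\le q/2$, take $d$ orthonormal vectors in this subspace and divide them by $\sqrt q$. They form the rows of a matrix $U$ satisfying
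$$\|Ux\|\le\|x\|/\sqrt q,\qquad c_{\rm K}\|g\|\le\|U^Tg\|_1\le\|g\|.\tag{3}$$

*Lemma 1:* Let $L,\lambda\ge1$ and $\zeta>0$, and let $\mathcal P$ be compact. Suppose that $f(v,p)$ and $\nabla_vf(v,p)$ are continuous on $\{v\in\mathbb R^d:\|v\|\le\lambda\}\times\mathcal P$. Suppose also that
$$|f|\le L\lambda^2,\qquad\|\nabla_vf\|\le L\lambda,\qquad \nabla_vf\text{ is $L$-Lipschitz in }v.$$
Put $F(v)=\max_pf(v,p)$, $v=\lambda Ux$ and $\rho=\gamma^2H/(42L\lambda^2)$.

There is a task whose return $J$ is linear in the task-specific policy, and in which each such policy determines a random $p\in\mathcal P$, with the following properties.

a) $F(v)-\zeta\le\max_\pi J(x,\pi)/\rho\le F(v)$ for all $x\in\mathcal X$.

b) A policy with slack $\rho\Delta$ at $x$ satisfies
$$\mathbb E[F(v)-f(v,p)]\le\Delta+\zeta,\qquad \big\|\nabla_xJ/\rho-\lambda U^T\mathbb E\nabla_vf(v,p)\big\|_1\le5\lambda\sqrt{L(\Delta+\zeta)}.$$

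The state space depends only on $q$. Each shared parameter is used by six states, and only one state has a task-specific choice. The initial distribution is stationary for the uniform behavior policy.

*Proof:* For $\alpha=(p,x^0)\in\mathcal P\times\mathcal X$, put $v^0=\lambda Ux^0$ and $\delta=\lambda\|x-x^0\|/\sqrt q$. Define
$$Q_\alpha(x)=f(v^0,p)+\langle\nabla_vf(v^0,p),v-v^0\rangle-L\delta^2.$$
Since $\|v-v^0\|\le\delta$, smoothness and (3) give
$$Q_\alpha(x)\le f(v,p)-\tfrac L2\delta^2,\qquad\|\nabla Q_\alpha(x)-\lambda U^T\nabla_vf(v,p)\|_1\le3L\lambda\delta.\tag{4}$$
Also $Q_\alpha(x)=f(v,p)$ when $x^0=x$. By compactness, there is a finite set of pairs $\alpha$ on which $\max_\alpha Q_\alpha(x)\ge F(v)-\zeta$ for every $x$.

We construct a task with $J=\rho\,\mathbb E_{\alpha\sim\pi}Q_\alpha(x)$. Part a) then follows. For a policy with slack $\rho\Delta$, (4) gives
$$\mathbb E[F(v)-f(v,p)]+\tfrac L2\mathbb E\delta^2\le\Delta+\zeta,$$
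which together with the gradient bound in (4) proves b).

The polynomial $Q_\alpha$ contains only the monomials $1$, $x_j$ and $x_j^2$. Its absolute coefficients sum to at most $7L\lambda^2$. Let $\bar Q$ be the uniform average over $\alpha$ of the nonconstant parts, and put
$$P_\alpha=\frac{Q_\alpha-(1-\gamma)\bar Q}{14L\lambda^2}.$$
The absolute coefficients of $P_\alpha$ sum to less than one. With the convention $x_0=1$, the MDP has three layers.

1. The root $o$ is task-specific. Action $\alpha$ pays $\gamma^2P_\alpha(0)$ and leads to states $(j,l,b)$, where $1\le j\le q$, $l\in\{0,j\}$ and $b=\pm1$. The probabilities of $b=1$ and $b=-1$ differ by the coefficient of $x_jx_l$ in $P_\alpha$. Unused probability is spread uniformly.
2. State $(j,l,b)$ is shared with index $j$. Action $a$ pays zero and leads to $(l,ab)$.
3. For $l\ge1$, state $(l,b)$ is shared with index $l$, and action $a$ pays $ab$. State $(0,b)$ has one action, which pays $b$. All these states return to $o$.

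Thus
$$V(o)=\frac{\gamma^2\mathbb EP_\alpha(x)}{1-\gamma^3},\qquad V(j,l,b)=\gamma bx_jx_l+\gamma^2V(o),\qquad V(l,b)=bx_l+\gamma V(o).$$
The uniform behavior policy gives an irreducible chain with stationary mass $1/3$ on each layer. In the second layer, the conditional mean of $bx_jx_l$ is $\gamma\bar Q/(14L\lambda^2)$. In the third, $b$ is symmetric given $l$. Therefore
$$J=\frac{\gamma^2H}3\mathbb EP_\alpha+\frac{\gamma^2\bar Q}{42L\lambda^2}=\rho\,\mathbb EQ_\alpha.\qquad■$$

### B. Local Data and Local Criteria

Let $n\le T$ and $k\ge2$ be positive integers with $k\ge KT\ln k$, for a sufficiently large absolute $K$. Put
$$m=(nkT)^2,\qquad M=\lceil e^{k/40}\rceil,\qquad r=\lceil20\ln(3m)\rceil,\qquad\sigma=\sqrt{n/k}/200.$$
Fix unit vectors $e_u\in\mathbb R^r$, $u\in\{1,\dots,3m\}$, with mutual distances at least one. Random normalized sign vectors have this property with positive probability, by Hoeffding's inequality.

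Independently for each *stage* $j=1,\dots,T$, draw the following data.

- Independent codewords $c_{j1},\dots,c_{jM}\sim\mathcal N(0,I_k/k)$.
- A uniform $m$-subset $A_j$ of $\{1,\dots,3m\}$, and independent uniform labels $h_j(1),\dots,h_j(M)\in A_j$.
- A uniform index $\iota_j\in\{1,\dots,M\}$. Put $\theta_j=c_{j\iota_j}$ and $u_j=h_j(\iota_j)$.
- A uniform *decoy* $u'_j\in A_j\setminus\{u_j\}$, and a uniform $m$-set $B_j$ subject to $A_j\cap B_j=\{u_j,u'_j\}$.
- Observations $Y_{ij}=\theta_j+\sigma W_{ij}$ for $i=1,\dots,n$, with independent standard Gaussian vectors $W_{ij}$.

There are $2n$ agents. Each of $n$ *decoders* receives the codewords, the labels and the sets $A_j$. *Scout* $i$ receives the sets $B_j$ and the matrix $Y_i=[Y_{i1}\cdots Y_{iT}]$. Write $\bar Y=n^{-1}\sum_iY_i$, with columns $\bar Y_j$.

With probability at least $0.99$, the following event $\mathcal E$ occurs.

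(E1) Codewords of the same stage are at mutual distance at least one.

(E2) $\|\theta_j\|\le3$, $\|Y_{ij}\|\le4\sqrt n$ and $\|\bar Y_j-\theta_j\|\le0.01$ for all $i,j$.

(E3) Whenever $\xi_i\in\mathbb R^T$ satisfy $\|\xi_i\|_1\le2$,
$$\Big\|\frac1n\sum_iY_i\xi_i\Big\|\le4\bar\xi+0.01,\qquad \text{where }\bar\xi^2=\frac1n\sum_i\|\xi_i\|^2.$$

For (E1), use $\Pr(\chi_k^2<k/2)\le e^{-k/16}$ and a union bound.

For the rest, a standard Gaussian $k\times s$ matrix has norm above $\sqrt k+\sqrt s+t$ with probability at most $e^{-t^2/2}$ [20]. By a union bound, we may assume that $\|[\theta_1\cdots\theta_T]\|\le3$, and that any $9n$ or fewer columns of the $k\times nT$ noise matrix $W$ have joint norm at most $3\sqrt k$. Together with the Gaussian norm bound for the averaged noise, this gives (E2).

Finally, sort the entries of the stacked vector $\xi$ by decreasing magnitude and split them into blocks of $9n$. The Euclidean norms of the blocks sum to at most $\|\xi\|+\|\xi\|_1/\sqrt{9n}$. Hence $\|W\xi\|\le\sqrt{kn}(3\bar\xi+2)$. The signal part contributes at most $3\bar\xi$ to (E3), which follows.

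We next fix three smooth functions. Their first two derivatives are bounded independently of dimension.

- The radial bump $\phi$ equals one for $\|z\|\le1/8$ and zero for $\|z\|\ge1/4$. Its radial derivative is negative in between.
- The radial map $S$ equals the identity for $\|z\|\le2$, and satisfies $\|S\|\le3$ and $\|DS\|\le1$. We also use it in dimension one.
- The step $\psi:\mathbb R\to[0,1]$ is zero on $(-\infty,1/3]$ and one on $[2/3,\infty)$.

The variable is $v=(y,z,s)$. It consists of a *workspace* $y\in\mathbb R^k$, *registers* $z_j\in\mathbb R^r$ and *flags* $s_j\in\mathbb R$. Define
$$w_j(s)=(1-\psi(s_j))\prod_{l<j}\psi(s_l),\qquad\Phi_A(z)=\sum_{u\in A}\phi(z-e_u),\qquad D_j(y)=\sum_l\phi(y-c_{jl})e_{h_j(l)}.$$
The vector $w(s)$ lies in $\mathcal P=\{p\in\mathbb R^T:p\ge0,\ \sum_jp_j\le1\}$. It selects the first stage whose flag is off.

The decoders and scouts use, respectively,
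$$\begin{aligned}f^0(v)={}&\kappa\sum_jw_j(s)\langle D_j(y),S(z_j)\rangle+\Lambda\sum_jS(s_j)\big(\Phi_{A_j}(z_j)-\tfrac32\big)\\&-\tfrac12\|y\|^2-\tfrac\kappa2\|z\|^2-\Lambda'\sum_j\operatorname{dist}(s_j,[0,1])^2,\end{aligned}\tag{5}$$
$$f^i(v,p)=\Lambda\sum_jS(s_j)\Phi_{B_j}(z_j)+\langle Y_ip,y\rangle-10^7\|p-w(s)\|^2,\qquad p\in\mathcal P.\tag{6}$$
The absolute constants $\kappa\le1/2$, $\Lambda\ge10$ and $\Lambda'\ge1$ will be chosen in that order.

The scouts move $y$ toward the current codeword. The decoders translate it into a register value. Both groups then confirm that value by raising the flag, and the workspace is reused for the next stage.

The task-specific variable $p$ is essential. A scout's gradient has size of order $\sqrt n$ and changes completely between stages. Yet $\langle Y_ip,y\rangle$ is linear in $v$ for each fixed $p$, so it contributes no curvature.

*Lemma 2:* Suppose that (E1) holds, for a decoder, or that $\max_j\|Y_{ij}\|\le4\sqrt n$, for scout $i$. Then that agent's function satisfies the hypotheses of Lemma 1 for every $\lambda\ge\sqrt T$, with an absolute constant $L$.

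*Proof:* We first show that, for every direction $h$,
$$\sum_j|\partial_hw_j|\le K\|h\|,\qquad\sum_j|\partial_h^2w_j|\le K\|h\|^2.\tag{7}$$
It suffices to bound the gradient and Hessian of $G=\sum_jb_jw_j$ for constants $|b_j|\le1$.

Regard $\psi_l=\psi(s_l)$ as the success probabilities of independent trials. Then $G$ is the expected value of $b_j$ at the first failure, with value zero if there is none. It is multilinear in the $\psi_l$, and
$$|\partial G/\partial\psi_l|\le2\prod_{i<l}\psi_i,\qquad|\partial^2G/\partial\psi_l\partial\psi_j|\le2\prod_{i<j,\,i\ne l}\psi_i\quad(l<j).$$
Since $1-\psi$ is nonnegative with bounded second derivative, $\psi'^2\le K(1-\psi)$. Thus the squared gradient norm, and the squared Frobenius norm of the off-diagonal Hessian, are bounded by constant multiples of
$$\sum_l(1-\psi_l)\prod_{i<l}\psi_i,\qquad\sum_{l<j}(1-\psi_l)(1-\psi_j)\prod_{i<j,\,i\ne l}\psi_i.$$
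These are the probabilities of at least one and at least two failures. The diagonal Hessian entries are bounded as well, proving (7).

The bumps in each $\Phi_A$ and $D_j$ have disjoint supports, so these functions have bounded first and second derivatives. Now (7) bounds the Hessians of the terms containing $w$. Every other nonlinear term is quadratic or a sum over separate stages with bounded curvature. Finally, $\|Y_ip\|\le4\sqrt T$. The bounds on values and gradients follow. ■

### C. Stationary Points

Given $v$ and random vectors $p_i\in\mathcal P$, put
$$g=\nabla f^0(v)+\frac1n\sum_i\mathbb E\nabla_vf^i(v,p_i).$$

*Lemma 3:* The constants in (5) and (6) can be chosen so that the following holds. Suppose that $\mathcal E$ occurs and
$$\frac1n\sum_i\mathbb E\big[\max_pf^i(v,p)-f^i(v,p_i)\big]\le1.\tag{8}$$

a) For an absolute $K_1$, we have $\langle g,v\rangle\le0$ whenever $\|v\|\ge K_1\sqrt T$.

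b) If $\|g\|\le\kappa/100$, then either every $z_j$ is within $1/4$ of $e_{u_j}$, or some $z_j$ is within $1/4$ of $e_{u'_j}$.

*Proof:* Put $\xi_i=\mathbb Ep_i-w(s)$ and $X=n^{-1}\sum_iY_i\xi_i$. Comparing $p_i$ with the feasible choice $w(s)$ in (8) gives
$$10^7\bar\xi^2\le\|X\|\|y\|+1.$$
With $b=4\cdot10^{-7/2}$, (E3) yields $\|X\|\le b\sqrt{\|X\|\|y\|}+b+0.01$. The arithmetic-geometric mean inequality then gives
$$\|X\|\le0.01\|y\|+0.03.\tag{9}$$

Let $\chi_j=\Phi_{A_j}+\Phi_{B_j}-3/2$, and let $[s]$ denote projection onto $[0,1]$. The components of $g$ are
$$\begin{aligned}g_y&=\bar Yw+X-y+\kappa\sum_jw_j\nabla_y\langle D_j(y),S(z_j)\rangle,\\ g_{z_j}&=\Lambda S(s_j)\nabla\chi_j(z_j)+\kappa\big(w_jDS(z_j)^TD_j(y)-z_j\big),\\ g_{s_j}&=\Lambda S'(s_j)\chi_j(z_j)-2\Lambda'(s_j-[s_j])+\Gamma_j.\end{aligned}$$
Here $\Gamma_j$ collects the derivatives of $w$. It vanishes unless $s_j\in(1/3,2/3)$. By (7), it is bounded independently of $\kappa,\Lambda,\Lambda'$. Choose $\kappa$ so that the last term of $g_y$ has norm at most $0.02$.

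Apart from $X$ and the linear terms $-y$, $-\kappa z$ and $-2\Lambda's$, the vector $g$ has norm at most $K\sqrt T$. By (9),
$$\langle g,v\rangle\le-\kappa\|v\|^2+K\sqrt T\|v\|,$$
which proves a).

For b), assume that no register is within $1/4$ of its decoy. Then $\chi_j(z_j)>-1/2$ forces $\|z_j-e_{u_j}\|\le1/4$. If $|\chi_j(z_j)|\le0.1$, the corresponding bump has value in $[0.7,0.8]$. In that case,
$$\|e_{u_j}-z_j\|\ge\tfrac18,\qquad \|\nabla\chi_j(z_j)\|\ge c,\qquad\nabla\chi_j(z_j)\text{ points along }e_{u_j}-z_j.\tag{10}$$
The formula for $g_{s_j}$ gives $\operatorname{dist}(s_j,[0,1])\le(\Lambda+1)/\Lambda'$. For large $\Lambda'$, we therefore have $S(s_j)=s_j$ and $S'(s_j)=1$.

No flag lies in $(1/3,2/3)$. Otherwise, for large $\Lambda$, the formula for $g_{s_j}$ would imply $|\chi_j(z_j)|\le0.1$. By (10), we would have $\|g_{z_j}\|\ge\Lambda c/3-9\kappa/4>1$.

If $s_j\ge2/3$, the same formula gives $\chi_j(z_j)\ge-0.1$, so $z_j$ is within $1/4$ of $e_{u_j}$. It remains to show that every flag is at least $2/3$.

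Suppose that $j$ is the first index with $s_j\le1/3$. Then $w$ is the $j$-th coordinate vector. From $g_y$, (E2) and (9),
$$\|y-\theta_j\|\le0.1+0.01\|y-\theta_j\|.$$
Hence $\|y-\theta_j\|\le1/8$, and $D_j(y)=e_{u_j}$. The formula for $g_{s_j}$ also gives $\chi_j(z_j)\le0.1$.

If $s_j\ge0$, that formula gives $|\chi_j(z_j)|\le0.1$. By (10), both terms of $g_{z_j}$ are nonnegative multiples of $e_{u_j}-z_j$. Thus $\|g_{z_j}\|\ge\kappa/8$, a contradiction.

If $s_j<0$, the first term of $g_{z_j}$ has norm at most $K\Lambda(\Lambda+1)/\Lambda'$, which is at most $\kappa/100$ for large $\Lambda'$. Consequently,
$$\|DS(z_j)^Te_{u_j}-z_j\|\le0.02.$$
This implies $\|z_j\|\le1.02$, so $DS(z_j)=I$ and $\|z_j-e_{u_j}\|\le0.02$. Then $\chi_j(z_j)=1/2$, again a contradiction. ■

## V. Lower Bound: Information Analysis

### A. Noisy Observations of a Common Vector

We use Borell's reverse hypercontractive inequality [21] in the following form. For independent standard Gaussian vectors $Z,W$, a measurable set $\mathcal R$ and $0<a<1$,
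$$\mathbb E\ln\Pr\big(aZ+\sqrt{1-a^2}\,W\in\mathcal R\mid Z\big)\ge\frac{\ln\Pr(W\in\mathcal R)}{1-a^2}.\tag{11}$$

*Lemma 4:* Let $\theta$ be a random vector with arbitrary distribution. Agent $i$ observes $\theta+\sigma W_i$, where the $W_i$ are independent standard Gaussian vectors, independent of $\theta$. Let $\tau$ be the transcript of a deterministic protocol of cost $C$. For every $t>0$,
$$I(\theta;\tau)\le\Big(1+\frac1t\Big)\frac{\mathbb E\|\theta\|^2}{2\sigma^2}+tC.$$

*Proof:* Put $a^2=t/(1+t)$ and $\theta'=\theta+\sigma aZ$, with a fresh standard Gaussian vector $Z$. Let $P(\cdot\mid\theta)$ be the law of the transcript. Let $Q(\cdot\mid\theta')$ be its law when the observations are instead $\theta'+\sigma\sqrt{1-a^2}\,W_i$.

The inputs producing a given transcript form a product set. Applying (11) to each factor gives
$$\mathbb E_Z\ln Q(\tau\mid\theta')\ge(1+t)\ln P(\tau\mid\theta).$$
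The actual transcript is independent of $Z$ given $\theta$. Therefore
$$I(\theta;\tau\mid\theta')\le\mathbb E\ln\frac{P(\tau\mid\theta)}{Q(\tau\mid\theta')}\le-t\,\mathbb E\ln P(\tau\mid\theta)\le tC.$$
The Gaussian channel bound gives $I(\theta;\theta')\le\mathbb E\|\theta\|^2/(2\sigma^2a^2)$. Adding the two inequalities proves the claim. ■

### B. Recovery of the Labels

We use the *unique disjointness* theorem [22]. Suppose that two parties hold subsets of an $m$-element universe with at most one common element. Deciding whether the sets intersect, with bounded error and common randomness, requires $\Omega(m)$ bits.

*Lemma 5:* Consider a protocol on the data of Section IV-B that ends by broadcasting $\hat u_1,\dots,\hat u_T$. Suppose that, with probability at least $0.74$, either $\hat u_j=u_j$ for all $j$, or $\hat u_j=u'_j$ for some $j$. Then its cost exceeds $10^{-14}nkT$.

*Proof:* Suppose that the cost is $C\le10^{-14}nkT$. We bound the probabilities of the two alternatives separately.

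*1) Decoys.* Assume that a decoy is announced with probability above $0.1$. Then some fixed $j$ satisfies $\Pr(\hat u_j=u'_j)\ge1/(10T)$.

Take an instance of unique disjointness on $m-1$ elements. The parties pad their sets to size $m-1$ using two disjoint new blocks, and add one known common element. They apply a common random permutation of $\{1,\dots,3m\}$. Call the resulting sets $A_j,B_j$, and call the image of the added element $u_j$.

They generate the codewords, $\iota_j$, the noise and all other stages publicly. The first party sets $h_j(\iota_j)=u_j$ and draws the other labels uniformly from $A_j$. It simulates the decoders, while the second party simulates the scouts. Using two further bits, they check whether $\hat u_j\in(A_j\cap B_j)\setminus\{u_j\}$.

The check never succeeds for disjoint original sets. For intersecting sets, the simulated data have exactly the distribution of Section IV-B. Repeating $20T$ times therefore solves unique disjointness with $20T(C+2)=O(m/k)$ bits. This is impossible for large $k$. Thus a decoy is announced with probability at most $0.1$.

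*2) True labels.* Put $\mathcal I_j=h_j^{-1}(A_j\cap B_j)$. Let $\Omega$ consist of the protocol's randomness, the codewords, all sets $A_j,B_j,\mathcal I_j$, and the labels outside the sets $\mathcal I_j$. Denote the remaining labels by $\mathbf h$.

Given $\Omega$, the labels in $\mathcal I_j$ are uniform on the two-element set $A_j\cap B_j$, and $\iota_j$ is uniform on $\mathcal I_j$. All these variables and the noise are conditionally independent. Indeed, every choice of labels on $\mathcal I_j$ and of $\iota_j\in\mathcal I_j$ has the same probability.

Given $(\Omega,\mathbf h)$, only the scouts have random inputs. Apply Lemma 4 to $\theta=(\theta_1,\dots,\theta_T)$, for which $\mathbb E\|\theta\|^2=T$. If $n\ge10^9$, take $t=10^9/n$. Otherwise use the trivial information bound $C$. In both cases,
$$\sum_jI(\iota_j;\tau\mid\Omega)\le I(\iota_1,\dots,\iota_T;\tau\mid\Omega,\mathbf h)\le10^{-4}kT.$$
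Fix $j$ with $I(\iota_j;\tau\mid\Omega)\le10^{-4}k$.

Let $\mathcal B\subseteq\mathcal I_j$ contain the indices whose label takes one value with probability above $0.6$, given $(\Omega,\tau)$. Each such label has lost more than $0.02$ nats of entropy. The labels were conditionally independent, and $\tau$ has entropy at most $C\ln2$. Hence
$$\mathbb E[|\mathcal B|\mid\Omega]\le35C.$$
Moreover, $|\mathcal I_j|-1$ is binomial with parameters $M-1$ and $2/m$, so $\mathbb E|\mathcal I_j|^{-1}\le m/(2M)$. An independent uniform element of $\mathcal I_j$ therefore belongs to $\mathcal B$ with probability at most
$$35Cm/(2M)\le e^{-k/80}.$$
Data processing for relative entropy, applied to membership in $\mathcal B$, gives
$$\Pr(\iota_j\in\mathcal B)\le\frac{10^{-4}k+\ln2}{k/80}\le0.01.$$

Given $\Omega$, the decoders' inputs depend only on $\mathbf h$, and the scouts' inputs only on the indices and noise. Since transcripts correspond to product sets, $\mathbf h$ and $\iota_j$ remain independent given $(\Omega,\tau)$. As $u_j=h_j(\iota_j)$, it follows that $\Pr(\hat u_j=u_j)\le0.61$.

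The two alternatives together have probability at most $0.71$, a contradiction. ■

## VI. Communication Complexity

*Theorem 2:* Let (A1)–(A3) hold. There are $c,K>0$, depending only on $\gamma$, such that if $N\ge2$, $R\ge K$ and $q\ge KR\ln q$, then
$$\mathsf C(N,q,\varepsilon,\eta)\ge c\,qR\min\{N,R\}.$$
The bound already holds for tasks with the state space and initial distributions described in Lemma 1.

*Proof:* For small constants $\omega,c_0>0$ to be chosen below, put
$$k=\lfloor q/4\rfloor,\quad T=\lfloor c_0R\rfloor,\quad n=\min\{\lfloor N/2\rfloor,T\},\quad\lambda=\max\{1,2K_1/c_{\rm K}\}\sqrt T.$$
For large $K$, the conditions of Section IV-B hold. Since $r=O(\ln q)$, the dimension $d=k+T(r+1)$ is at most $q/2$.

Each of the $2n$ decoders and scouts applies Lemma 1 to (5) or (6), with the common constants $L,\lambda$ and with $\zeta=\omega^2$. If its own data violate the hypothesis of Lemma 2, it uses a task with zero rewards instead. This does not happen on $\mathcal E$.

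Copy each task $\lfloor N/(2n)\rfloor$ times, letting agent 1 hold a decoder task. Give the remaining agents, who are fewer than half, zero-reward tasks. The $2n$ original agents can simulate any protocol for these $N$ tasks at the same cost.

With probability at least $0.74$, the event $\mathcal E$ occurs and the output $x$ is $(\varepsilon,\eta)$-stationary. Assume this from now on. Average the policies witnessing (1) over the copies of each task. By linearity, $x$ is $(2\varepsilon,2\eta)$-stationary for the $2n$ original tasks.

The scale $\rho$ in Lemma 1 is a constant multiple of $\lambda^{-2}$. Also $\eta\le1/R$ and $\varepsilon\le1/\sqrt R$. For any fixed $\omega$, we can therefore choose $c_0$ so that
$$2\eta/\rho\le\omega^2,\qquad2\varepsilon/\rho\le\omega\lambda.$$

Put $v=\lambda Ux$. By Lemma 1 b), the left side of (8) is at most $4\omega^2$, so (8) holds for $\omega\le1/2$. By the same lemma and Jensen's inequality, the average gradient of the $2n$ returns, divided by $\rho$, differs from $\lambda U^Tg/2$ by at most $5\sqrt{2L}\,\omega\lambda$ in $\ell_1$. Combining this with (1) and (3) gives
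$$c_{\rm K}\lambda\|g\|-\langle g,v\rangle\le\max_{x'\in\mathcal X}\langle\lambda U^Tg,x'-x\rangle\le(2+20\sqrt{2L})\,\omega\lambda.$$
If $\|v\|\le c_{\rm K}\lambda/2$, the left side is at least $c_{\rm K}\lambda\|g\|/2$. Otherwise Lemma 3 a) gives the same conclusion. Choosing $\omega$ small enough yields $\|g\|\le\kappa/100$.

For each $j$, agent 1 now broadcasts the label $\hat u_j$ whose vector is within $1/4$ of $z_j$, or an arbitrary label if there is none. This adds $O(T\ln q)$ bits. By Lemma 3 b), the extended protocol satisfies the hypothesis of Lemma 5.

For large $K$, the added bits are fewer than half of $10^{-14}nkT$. The original protocol thus costs $\Omega(nkT)=\Omega(qR\min\{N,R\})$ bits. ■

Theorems 1 and 2 combine as follows. The tilde hides a factor of at most $\ln^2(q/\varepsilon)$, and constants depend on $\gamma$.

*Corollary 1:* Under the conditions of Theorem 2:

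a) If $\eta\le\varepsilon^2$, then $\mathsf C=\tilde\Theta\big(q\varepsilon^{-2}\min\{N,\varepsilon^{-2}\}\big)$, whereas $\mathsf C_0=\tilde O\big(q\varepsilon^{-2}\min\{\sqrt N,\varepsilon^{-1}\}\big)$.

b) If $N\le R$ and $\varepsilon^2\le\eta\le\sqrt N\varepsilon^2$, then $\mathsf C=\tilde\Theta(qN/\eta)$.

By Remark 2, when $N\le\varepsilon^{-2}$, the order of $\mathsf C$ in a) is also the optimal number of link bits on every known strongly connected digraph.

The optimization problem posed in [1] asks for a global maximum. Lemma 1 shows that this is far more expensive.

*Corollary 2:* Let $N=2$. There are $\varepsilon_0,c>0$, depending only on $\gamma$, such that the following holds for large $q$. Finding an $\varepsilon_0$-maximizer of $\frac12\sum_i\max_\pi J^i(x,\pi)$, with probability at least $3/4$, requires $e^{cq}$ bits in the worst case.

*Proof:* Put $d=\lfloor q/2\rfloor$ and $\lambda=1/c_{\rm K}$. By (3), $\lambda U\mathcal X$ contains the unit ball. Choose $\lfloor e^{d/20}\rfloor$ unit vectors $e_u\in\mathbb R^d$ with mutual distances at least one. Given sets $A,B$ of their indices, the agents apply Lemma 1 to $\Phi_A$ and $\Phi_B$, with $\zeta=0.1$. The scale $\rho$ depends only on $\gamma$.

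If the sets intersect, the maximum of $\Phi_A+\Phi_B$ is two. With $\varepsilon_0=\rho/4$, an $\varepsilon_0$-maximizer then has $\Phi_A(v)+\Phi_B(v)>1$, and so identifies a common element. Announcing and checking that element costs $O(q)$ bits. The claim follows from [22]. ■

*Remark 3:* The proof of Theorem 2 uses exponentially many actions at the task-specific state, and six states per shared parameter. It does not cover tasks of polynomial size, or sharing with exactly one state per parameter. Outside the ranges of Corollary 1, our upper and lower bounds need not match. Theorem 1 counts communication only and does not bound the local samples needed to learn each MDP.

## VII. Conclusion

We have determined the worst-case communication needed for stationarity under hard parameter sharing, for a fixed discount factor, small $\varepsilon$ and $q\gtrsim\varepsilon^{-2}\ln q$. When task-specific policies must be $\varepsilon^2$-optimal and $2\le N\le\varepsilon^{-2}$:

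- every protocol needs order $Nq\varepsilon^{-2}$ bits;
- exchanging full gradients attains this order up to a logarithm, on any known strongly connected network;
- on a broadcast channel, removing the task-specific parameters saves at least a factor $\sqrt N$, up to logarithms.

The main remaining questions are whether the factor $N$ persists for tasks of polynomial size, and how the optimal cost depends on the effective horizon.

## References

[1] M. S. Stanković, M. Beko, S. S. Stanković, and K. H. Johansson, "Distributed actor-critic multi-task learning with shared and task-specific parameters," manuscript.

[2] H. R. Maei, "Convergent actor-critic algorithms under off-policy training and function approximation," arXiv:1802.07842, 2018.

[3] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *Proc. NeurIPS*, 2018.

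[4] E. Gorbunov, K. Burlachenko, Z. Li, and P. Richtárik, "MARINA: Faster non-convex distributed learning with compression," in *Proc. ICML*, 2021.

[5] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, pp. 231–243, 1987.

[6] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222.

[7] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," arXiv:2206.03665, 2022.

[8] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836, 2025.

[9] F. Hanzely, S. Hanzely, S. Horváth, and P. Richtárik, "Lower bounds and optimal algorithms for personalized federated learning," arXiv:2010.02372, 2020.

[10] S. Salgia and Y. Chi, "The sample-communication complexity trade-off in federated Q-learning," arXiv:2408.16981, 2024.

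[11] K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, and L. Xiao, "Federated learning with partial model personalization," in *Proc. ICML*, 2022.

[12] A. Yurtsever, S. Sra, and V. Cevher, "Conditional gradient methods via stochastic path-integrated differential estimator," in *Proc. ICML*, 2019.

[13] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, pp. 71–120, 2020.

[14] T. Roughgarden and O. Weinstein, "On the communication complexity of approximate fixed points," in *Proc. FOCS*, 2016.

[15] Y. Babichenko and A. Rubinstein, "Communication complexity of Nash equilibrium in potential games," in *Proc. FOCS*, 2020.

[16] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *Proc. STOC*, 2016.

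[17] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, vol. 2, pp. 103–163, 2019.

[18] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, pp. 1679–1706, 1994.

[19] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Math. USSR Izv.*, vol. 11, pp. 317–333, 1977.

[20] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001, pp. 317–366.

[21] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, pp. 225–234, 1982.

[22] A. A. Razborov, "On the distributional complexity of disjointness," *Theoret. Comput. Sci.*, vol. 106, pp. 385–390, 1992.
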